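\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ef}{\mathcal{E}^{full}}

\begin{document}
\title{Approximability of Meshed Topology Design for Disturbance Minimization in Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under linearized swing dynamics with uniform damping, choosing the lines of a power grid to minimize its squared $\mathcal H_2$ norm amounts to minimizing a weighted sum of effective resistances. Deka, Nagarajan and Backhaus bounded the approximation gap for radial grids and gave no guarantee for meshed ones. This paper treats grids with $N$ nodes and $N-1+t$ lines, for arbitrary candidate lines and nonnegative pair weights. A deterministic polynomial-time algorithm attains ratio $(1+\eps)(t+1)$ once $t$ exceeds a fixed polynomial in $\eps^{-1}\log N$. This is sharp, including the leading constant: for $t=\lfloor N^\tau\rfloor$ with $0<\tau<1/2$, ratio $(1-\eps)(t+1)$ is NP-hard. When the budget is unrestricted, ratio $O(\sqrt N)$ is attainable and $N^{1/2-\eps}$ is NP-hard. The consensus objective, which has an approximation scheme on radial grids, is NP-hard to approximate within $N^{1/9-\eps}$ on meshed grids, and within $N^{1/12-\eps}$ if all susceptances are equal.
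\end{abstract}

\section{Introduction}
Fluctuating generation and load keep the phase angles of a power grid in constant motion. The size of these excursions depends on which lines are in service, so a planner with a budget of lines can reduce them by choosing the topology well. Distribution grids are usually radial, while transmission grids contain loops. A connected grid with $N$ nodes and $k$ lines has $t=k-N+1$ independent loops. We ask how the difficulty of the planner's task depends on $t$.

Deka, Nagarajan and Backhaus \cite{deka} expressed a broad class of $\mathcal H_2$ objectives as weighted sums of effective resistances. For $t=0$ they identified the design problem with the optimum communication spanning tree problem \cite{hu}, and bounded the gap of a shortest path tree by $2$ for consensus and ranked consensus (see also \cite{wct}). Radial design has an approximation scheme for consensus \cite{wu}, and low-stretch spanning trees \cite{an,haj} give ratio $O(\log N)$ for general weights. For $t>0$, a greedy heuristic is proposed in \cite{deka} and exact mixed-integer programs in \cite{bhela1,bhela2}. Rounding methods from experimental design are nearly optimal when $k$ is a large multiple of $N$ \cite{alsw,nst,lz}. Combining these tools with greedy deletion \cite{ab,gupta} gives ratios $O((t+1)\log N)$ and $O(1+N/(t+1))$, hence $O(\sqrt{N\log N})$ for every budget.

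Several neighboring problems have also been studied. Adding lines to a given network to minimize total effective resistance is NP-hard \cite{kooij}, and bicriteria algorithms exist when any missing unit line may be added \cite{yb}. A single pair, without the spanning requirement, is treated in \cite{chan}. Strong inapproximability is known for experimental design under partition constraints \cite{bx} and for radial loss minimization with many sources \cite{wallisch}. We know of no earlier polynomial lower bound for the problem of \cite{deka}.

In this paper we extend the approximation and hardness results of \cite{deka} from radial to meshed grids. Table~\ref{tab} lists the bounds. For general weights and $t=\lfloor N^\tau\rfloor$ with $0<\tau<1/2$, the best polynomial-time ratio is asymptotically $t+1$ unless P${}={}$NP (Theorems~\ref{thm:alg} and~\ref{thm:hard}). For $1/2\le\tau<1$ the exponent of the ratio is $1-\tau$, so the hardest budgets have about $\sqrt N$ loops. We also show that the constant gap of \cite{deka} for consensus has no counterpart for meshed grids unless P${}={}$NP (Theorem~\ref{thm:cons}). The radial ratios themselves are not improved here.

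\begin{table}[t]
\centering\footnotesize
\caption{Polynomial-time ratios. Weights are arbitrary in the first four rows; $t$ is unrestricted in the last three. Starred entries follow from earlier work.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Instances & Attainable & NP-hard\\
\midrule
fixed $t\ge1$ & $O((t+1)\log N)^*$ & $t+1-\eps$\\
$t=\lfloor N^\tau\rfloor$, $0<\tau<\frac12$ & $(1+\eps)(t+1)$ & $(1-\eps)(t+1)$\\
$t=\lfloor N^\tau\rfloor$, $\frac12\le\tau<1$ & $O(N^{1-\tau})^*$ & $N^{1-\tau-\eps}$\\
any $t$ & $O(\sqrt N)$ & $N^{1/2-\eps}$\\
consensus & $O(\sqrt N)$ & $N^{1/9-\eps}$\\
consensus, unit lines & $O(\sqrt N)$ & $N^{1/12-\eps}$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm rests on two facts proved below. The node pairs that gain much from the loops of an optimal grid fall into few groups. Moreover, a low-stretch tree with a few extra lines can keep one representative of each group at almost its shortest-path distance. The lower bounds borrow a device from unsplittable flow \cite{guruswami,sv}: an NP-hard two-path problem is placed at each crossing of an array. In our setting there are no capacities, and a forced intersection uses up a loop instead.

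Section~\ref{sec:form} states the model, and Section~\ref{sec:prop} relates loops to graph distances. Section~\ref{sec:tree} builds the augmented trees, which Section~\ref{sec:mesh} uses to design meshed grids. Section~\ref{sec:hard} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Mathematical Formulation}
\label{sec:form}
Let $\G=(\V,\Ef)$ be the connected graph of candidate lines, with $|\V|=N\ge2$. Edge $e$ has susceptance $b_e>0$ and \emph{length} $\ell_e=1/b_e$. A \emph{grid} is a connected spanning subgraph $H$ of $\G$. If it has $N-1+u$ edges, it has $u$ \emph{loops}. With $L_b$ its susceptance weighted Laplacian, the angles $\theta$ and frequencies $\omega=\dot\theta$ obey
\[
M\dot\omega+\gamma\omega=-L_b\theta+\xi ,
\]
where $\xi$ is unit white noise. As in \cite{deka}, the inertia matrix $M$ is positive diagonal and the damping $\gamma>0$ is the same at all nodes.

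\subsection{Control Goals}
Given $w_{ij},s_i\ge0$, the operator minimizes the steady-state mean of $\sum_{i<j}w_{ij}(\theta_i-\theta_j)^2+\sum_i s_i\omega_i^2$. By \cite[Section III]{deka}, this squared $\mathcal H_2$ norm equals $(J(H)+\sum_i s_i/M_i)/(2\gamma)$, where
\[
J(H)=\Tr(L_wL_b^+)=\sum_{i<j}w_{ij}R^H(i,j).
\]
Here $L_w$ is the Laplacian of the weights, and $R^H$ is the effective inverse susceptance, that is, the effective resistance in $H$ when edge $e$ has resistance $\ell_e$. \textbf{Consensus} is the case $w_{ij}=1$. It is a special case of \textbf{ranked consensus}, where $w_{ij}=r_i+r_j$.

\textbf{Topology Design Problem:} Given rational $b$ and $w$ and a budget $k=N-1+t\le|\Ef|$ with $t\ge0$, find a grid with $k$ edges that minimizes $J$.

We write $\OPT_t$ for the optimum. Adding an edge never increases $J$, so it is equivalent to ask for at most $t$ loops. An algorithm has \emph{ratio} $\varrho$ if it always returns such a grid with $J\le\varrho\,\OPT_t$. Our upper bounds carry over to the squared $\mathcal H_2$ norm for all $s_i\ge0$, and our lower bounds do so with $s_i=0$.

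\section{Loops and Graph Distances}
\label{sec:prop}
Let $d$ and $d^H$ denote shortest-path distance in $\G$ and in $H$. For a pair $p=\{u,v\}$ of distinct nodes we write $w_p$, $d(p)$ and so on, and we put
\[
D=\sum_p w_p\,d(p).
\]
We use standard facts on electrical networks \cite{lp}. The function $R^H$ is a metric, and $R^H\le d^H$. Contracting edges does not increase it, and trees hanging from a single node do not affect it on the remaining nodes. Every $\phi:\V\to\mathbb R$ with $\phi(u)\ne\phi(v)$ satisfies Dirichlet's inequality
\begin{equation}\label{eq:dir}
R^H(u,v)\ge\frac{(\phi(u)-\phi(v))^2}{\sum_{ij\in H}(\phi(i)-\phi(j))^2/\ell_{ij}} .
\end{equation}
The denominator is the \emph{energy} of $\phi$.

\subsection{Removing loops}
The first lemma is the graph form of greedy deletion \cite{ab,gupta}. We include its short proof.

\begin{lem}\label{lem:del}
From a grid $H$ with $u\ge t$ loops one can compute in polynomial time a grid with $t$ loops and cost at most $\frac{u+1}{t+1}J(H)$. Consequently
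\begin{equation}\label{eq:D}
D\le\OPT_0\le(t+1)\OPT_t .
\end{equation}
\end{lem}
\begin{proof}
Kirchhoff's formula gives $J(H)=A(H)/B(H)$. Here $B$ sums $\prod_e b_e$ over spanning trees, and $A$ sums the same product over spanning forests with two components, multiplied by the total weight of the pairs that the forest separates. Let $u\ge1$. Each tree omits $u$ edges of $H$ and each such forest omits $u+1$, so
\[
\sum_eB(H-e)=uB(H),\quad \sum_eA(H-e)=(u+1)A(H).
\]
All terms are nonnegative. Hence some $e$ with $B(H-e)>0$ has $J(H-e)\le\frac{u+1}{u}J(H)$. Delete it and repeat; the factors telescope. For \eqref{eq:D}, reduce an optimal grid to a tree $T$ and use $R^T=d^T\ge d$.
\end{proof}

\subsection{Locating loops}
Effective resistance can be much smaller than distance only if the grid branches heavily near both ends of the pair. The total amount of branching is limited by $t$. Let $B^H(u,r)=\{a:d^H(u,a)<r\}$, and write $x(B)=\sum_{a\in B}x(a)$.

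\begin{lem}\label{lem:ball}
Let $H$ be a grid with at most $t$ loops. There is $x:\V\to\mathbb R_{\ge0}$ with $x(\V)\le2t$ such that, whenever $0<r\le d^H(u,v)$,
\[
R^H(u,v)\ge\frac{r}{x(B^H(u,r))+4}.
\]
\end{lem}
\begin{proof}
Delete nodes of degree one, one at a time, for as long as possible. The remaining graph $C$ is a single node or has minimum degree at least two. Put $x(a)=\max\{\deg_C(a)-2,0\}$ on $C$ and $x=0$ elsewhere. Counting degrees gives $x(\V)\le2t$.

Let $K$ be $C$ together with the paths from $u$ and $v$ to $C$. The rest of $H$ consists of hanging trees, so $K$ and $H$ give the same distances and resistances between nodes of $K$. Attaching a path raises one degree by one and creates only nodes of degree at most two. Thus $\sum_{a\in B}(\deg_K(a)-2)\le x(B)+2$ for every node set $B$ of $K$. If $B$ is connected in $K$, it spans at least $|B|-1$ edges, so at most $x(B)+4$ edges of $K$ leave it.

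Apply \eqref{eq:dir} in $K$ to $\phi=\min\{d^K(u,\cdot),r\}$. Since $|\phi(i)-\phi(j)|\le\ell_{ij}$, the energy is at most $\sum_{ij\in K}|\phi(i)-\phi(j)|$. This sum is the integral over $0<r'<r$ of the number of edges leaving the connected set $B^K(u,r')$. It is therefore at most $r(x(B^H(u,r))+4)$.
\end{proof}

\section{Augmented Tree Construction Problem}
\label{sec:tree}
We use low-stretch spanning trees in the following form.

\begin{thm}[{\cite[Theorem 1.1(i)]{haj}}]\label{thm:lsst}
There is an integer $\alpha=O(\log N)$ with the following property. For any connected $N$-node graph with positive rational lengths, one can construct in deterministic polynomial time an explicit distribution over spanning trees $T$ with $\Ex\,d^T(p)\le\alpha\,d(p)$ for every pair $p$.
\end{thm}

Any polylogarithmic $\alpha$, such as the earlier bound of \cite{an}, would serve equally well and would change only the power of $\log N$ in Theorem~\ref{thm:alg}. For rational $0<\eps\le1$, set
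\begin{equation}\label{eq:par}
\delta=\frac\eps\alpha,\qquad \beta=\frac{5\alpha}{\delta},\qquad \eta=\frac\eps\beta=\frac{\eps^2}{5\alpha^2}\le\frac\eps5 .
\end{equation}

We now spend a few loops to bring the stretch of $m$ chosen pairs close to one. It is essential later that the stretch $\beta$ of the other pairs does not depend on $m$. Favoring a few nodes is the theme of terminal embeddings \cite{efn}. The idea of protecting a path by shrinking its lengths appears in \cite{an}, and cutting at a random radius is standard; see, e.g., \cite{ckr}.

\begin{lem}\label{lem:tree}
Given pairs $p_1,\dots,p_m$, one can construct in deterministic polynomial time an explicit distribution over grids $H$, each with at most $2m^3/\eta$ loops, such that
\begin{align}
\Ex\,d^H(p)&\le\beta\,d(p)&&\text{for every pair }p,\label{eq:all}\\
\Ex\,d^H(p_i)&\le(1+7\eps)\,d(p_i)&&\text{for }1\le i\le m.\label{eq:few}
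\end{align}
\end{lem}

\textbf{Algorithm for Augmented Trees:} Let $P_j$ be a shortest path joining $p_j$, with first node $o_j$ and length $L_j$. Number the pairs so that $L_1\le\dots\le L_m$, and put $\rho_j=\eta L_j/m^2$. A node $v$ of $P_j$ is \emph{$j$-clear} if $d(v,P_h)>2\rho_j$ for all $h<j$. Let $C_j$ be the set of $j$-clear nodes. The \emph{tubes} $\{v:d(v,C_j)<\rho_j\}$ are pairwise disjoint, since a node in tubes $h<j$ would give $d(C_j,P_h)<2\rho_j$.

Draw $U$ uniformly from $(0,1)$. The \emph{$j$-level} of a node $v$ is $\lfloor d(o_j,v)/\rho_j+U\rfloor$. A \emph{joint} of $P_j$ is an edge of $P_j$ whose ends have different $j$-levels. Removing its joints cuts $P_j$ into \emph{pieces}, which have distinct $j$-levels and length less than $\rho_j$. A piece $Q$ of $P_j$ is \emph{clear} if all its nodes are $j$-clear. In that case put $\rho_Q=\rho_j$ and define its \emph{cell}
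\[
X_Q=\{v: d(v,C_j)<U\rho_j,\ v\text{ has the $j$-level of }Q\}.
\]
Each cell contains its piece, and the cells are pairwise disjoint. Define new lengths
\begin{equation}\label{eq:len}
\ell'_e=\begin{cases}\delta\ell_e&\text{if $e$ is in a clear piece},\\[2pt]
\ell_e+\sum_{Q:\,|e\cap X_Q|=1}\rho_Q&\text{otherwise.}\end{cases}
\end{equation}

\begin{algorithm}[h]
\footnotesize
\caption{Augmented Tree Construction}
\textbf{Input:} $\G$, pairs $p_1,\dots,p_m$, accuracy $\eps$\\
\textbf{Output:} A random grid $H$
\begin{algorithmic}[1]
\State Draw $U$ and compute the joints, the cells and the lengths \eqref{eq:len}.
\State Draw $T$ from the distribution of Theorem~\ref{thm:lsst} for the lengths $\ell'$.
\State Return $T$ together with all joints, with the original lengths $\ell$.
\end{algorithmic}
\end{algorithm}

The analysis first reroutes each $P_i$ along clear nodes. A \emph{run} of index $j$ is a subpath of $P_j$ whose interior nodes are $j$-clear. This notion does not involve $U$.

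\begin{lem}\label{lem:route}
The ends of $P_i$ are joined by a walk of length at most $L_i+4m^2\rho_i$ that is a concatenation of at most $m^2$ runs of index at most $i$ and at most $m^2$ paths of length at most $2\rho_i$, called jumps.
\end{lem}
\begin{proof}
We maintain a walk made of runs, jumps and \emph{pending} parts. A pending part of index $j$ is a subpath of $P_j$. Initially the walk is the pending part $P_i$. For $j=i,\dots,1$ we remove the pending parts of index $j$, if any, as follows.

Replace everything from the start of the first such part to the end of the last by the subpath $Z$ of $P_j$ with the same ends. Since $P_j$ is a shortest path, the length does not increase. Now scan $Z$. At the first node $a$ that is not $j$-clear, choose $h<j$ with $d(a,P_h)\le2\rho_j$. Let $a'$ be the last node of $Z$ with $d(a',P_h)\le2\rho_j$. Replace the portion from $a$ to $a'$ by a jump to $P_h$, a pending part of index $h$, and a jump to $a'$. The pending part has length at most $d(a,a')+4\rho_j$, so the walk grows by at most $8\rho_j$. Resume the scan strictly after $a'$.

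No $h$ is chosen twice in this scan, and the portions of $Z$ that remain are runs. Round $j$ thus creates at most $j$ runs and $2(j-1)$ jumps, adds length at most $8(j-1)\rho_i$, and leaves only pending parts of index below $j$. Summing over $j\le m$ gives the bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Each $P_j$ has at most $m^2/\eta+1$ joints, so $H$ has at most $2m^3/\eta$ loops.

\emph{All pairs.} Fix an edge $e=uv$. The node $u$ can lie in a cell only if it lies in a tube, say tube $j$, and $j$ does not depend on $U$. Suppose that $u$ lies in a cell that misses $v$. Then $d(u,C_j)<U\rho_j\le d(v,C_j)$, or $u$ and $v$ have different $j$-levels. Each event has probability at most $\ell_e/\rho_j$. So $u$ contributes at most $2\ell_e$ in expectation to the sum in \eqref{eq:len}, and the same holds for $v$. Hence $\Ex\,\ell'_e\le5\ell_e$, and the expected $\ell'$-distance of any pair $p$ is at most $5d(p)$. Since $\ell\le\ell'/\delta$, Theorem~\ref{thm:lsst} gives \eqref{eq:all}.

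\emph{Clear pieces.} Fix $U$. Let $Q$ be a clear piece and $\Pi$ the path of $T$ between its ends. We claim that
\begin{equation}\label{eq:piece}
\ell(\Pi)\le\ell(Q)+\ell'(\Pi).
\end{equation}
The edges of $\Pi$ in $Q$ have total length at most $\ell(Q)$. If $\Pi$ uses edges of another clear piece $Q'$, their total length is less than $\rho_{Q'}$. As $\Pi$ starts outside $X_{Q'}$, it then has an edge with exactly one end in $X_{Q'}$. That edge lies in no clear piece, so its new length contains the term $\rho_{Q'}$. Finally, each edge of $\Pi$ outside the clear pieces is paid for by its own term $\ell_e$ in \eqref{eq:len}. This proves \eqref{eq:piece}. Given $U$, we have $\Ex\,\ell'(\Pi)\le\alpha\delta\,\ell(Q)=\eps\,\ell(Q)$. So the ends of $Q$ are at expected distance at most $(1+\eps)\ell(Q)$ in $H$.

\emph{Chosen pairs.} A run $Z$ of index $j\le i$ consists of joints, whole clear pieces, and its intersections with the at most two pieces that contain its ends. The joints belong to $H$. The edges of the two end portions lie in the longest initial and final subpaths of $Z$ of length less than $\rho_j$. Those subpaths do not depend on $U$, so \eqref{eq:all} applies to each of their edges. The ends of $Z$ are therefore at expected distance at most $(1+\eps)\ell(Z)+2\beta\rho_i$ in $H$. For a jump, \eqref{eq:all} gives the bound $2\beta\rho_i$. By Lemma~\ref{lem:route} and \eqref{eq:par},
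\begin{align*}
\Ex\,d^H(p_i)&\le(1+\eps)(L_i+4m^2\rho_i)+4m^2\beta\rho_i\\
&=\big((1+\eps)(1+4\eta)+4\eps\big)L_i\le(1+7\eps)L_i .
\end{align*}

\emph{Explicit distribution.} Each combination of an index $j$ and a node gives at most two rational values of $U$ at which a level or an inequality $d(v,C_j)<U\rho_j$ changes. Between consecutive values, the joints and the lengths $\ell'$ are constant. One application of Theorem~\ref{thm:lsst} per interval lists the whole distribution.
\end{proof}

\textbf{Computational Complexity:} Listing the distribution takes an all-pairs shortest path computation and at most $2mN+1$ calls to Theorem~\ref{thm:lsst}, with polynomial work per call.

\section{Meshed Network Construction Problem}
\label{sec:mesh}
By \eqref{eq:D}, a grid of cost close to $D$ would have ratio close to $t+1$. Such a grid need not exist, but it is enough to match $d(p)$ on the pairs that the optimum serves unusually well. Fix an optimal grid $H^*$, and call $p$ \emph{fast} if $d(p)\ge\eta t\,R^{H^*}(p)$. A pair $p'$ \emph{covers} $p=\{u,v\}$ if its ends can be named $u',v'$ so that
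\[
d(u,u')\le4\eta\,d(p)\quad\text{and}\quad d(v,v')\le4\eta\,d(p).
\]

\begin{lem}\label{lem:cover}
If $\eta^2t\ge8$, some set of at most $16/\eta^4$ pairs covers all fast pairs.
\end{lem}
\begin{proof}
Take $x$ from Lemma~\ref{lem:ball} for $H^*$. For each fast pair $p$ and each of its ends $u$, the ball $B=B^{H^*}(u,\eta d(p))$ satisfies $x(B)\ge\eta^2t-4\ge\eta^2t/2$. As in Vitali's covering argument, scan these balls by nondecreasing radius and keep each one that is disjoint from those already kept. Since $x(\V)\le2t$, at most $4/\eta^2$ are kept.

Every ball meets a kept ball of no larger radius. Thus each end of a fast pair $p$ is within $2\eta d(p)$ of a kept center, in $H^*$ and hence in $\G$. Label $p$ by two such centers, one per end. There are at most $16/\eta^4$ labels. Among the pairs with a given label, one with least distance covers them all, by the triangle inequality.
\end{proof}

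\textbf{Algorithm for Meshed Grids:} The fast pairs are unknown, but covering is defined by $\G$ alone. Algorithm 2 gives each pair the \emph{mass} $w_pd(p)$ and covers mass greedily.

\begin{algorithm}[h]
\footnotesize
\caption{Meshed Grid Construction}
\textbf{Input:} $\G$, weights $w$, accuracy $\eps$, loop budget $t\ge10^4\eta^{-16}$\\
\textbf{Output:} A grid with $t$ loops
\begin{algorithmic}[1]
\For{$i=1,\dots,m=\lceil16/\eta^5\rceil$}
\State Choose a pair $p_i$ that covers the most mass not yet covered.
\EndFor
\State List the grids of Lemma~\ref{lem:tree} for $p_1,\dots,p_m$.
\State Take one with least $J$ and add arbitrary edges until it has $t$ loops.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
There is an absolute constant $c$ with the following property. For rational $0<\eps\le1$ and every instance with $t\ge(c\,\eps^{-1}\log N)^{32}$, Algorithm 2 with accuracy $\eps/30$ returns, in deterministic polynomial time, a grid with $t$ loops and cost at most $(1+\eps)(t+1)\OPT_t$.
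\end{thm}
\begin{proof}
By \eqref{eq:par}, it suffices to show that accuracy $\eps$ gives ratio $(1+30\eps)(t+1)$ when $t\ge10^4\eta^{-16}$. Then $\eta^2t\ge8$. Also $m\le17/\eta^5$, so every listed grid has at most $2m^3/\eta\le t$ loops.

The gains of the greedy steps are nonincreasing and sum to at most $D$. After $m$ steps, no single pair covers more than $D/m$ of the uncovered mass. By Lemma~\ref{lem:cover}, the uncovered fast pairs have mass at most $16\eta^{-4}D/m\le\eta D$.

Let $H$ be the random grid of Lemma~\ref{lem:tree}. We bound $\Ex\,J(H)\le\sum_pw_p\,\Ex\,d^H(p)$ in three parts, using $\beta\eta=\eps$.
\begin{itemize}
\item If $p_i$ covers $p$, then $d(p_i)\le(1+8\eta)d(p)$. Route $p$ through the ends of $p_i$. By \eqref{eq:all} and \eqref{eq:few},
\begin{align*}
\Ex\,d^H(p)&\le\big(8\beta\eta+(1+7\eps)(1+8\eta)\big)d(p)\\
&\le(1+28\eps)\,d(p).
\end{align*}
\item The uncovered fast pairs contribute at most $\beta\eta D=\eps D$.
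\item Any other pair has $\Ex\,d^H(p)\le\beta d(p)\le\eps t\,R^{H^*}(p)$.
\end{itemize}
Hence $\Ex\,J(H)\le(1+29\eps)D+\eps t\,\OPT_t$, which is at most $(1+30\eps)(t+1)\OPT_t$ by \eqref{eq:D}. The best listed grid costs no more than this mean.
\end{proof}

\textbf{Computational Complexity:} Since $m\le t\le|\Ef|$, the running time is polynomial in the input size, with a degree that does not depend on $\eps$.

Earlier results handle the very small and the large budgets, which gives a bound for every $t$.

\begin{cor}\label{cor:sqrt}
The Topology Design Problem has a polynomial-time algorithm with ratio $O(\sqrt N)$.
\end{cor}
\begin{proof}
If $t<(c\log N)^{32}$, the best tree of Theorem~\ref{thm:lsst} costs at most $\alpha D$, so its ratio is at most $\alpha(t+1)=O(\sqrt N)$. If $(c\log N)^{32}\le t\le\sqrt N$, use Theorem~\ref{thm:alg} with $\eps=1$.

For $t>\sqrt N$ we use the following rounding theorem \cite{alsw}, stated in \cite[Theorem 2.5]{lz}. Let $v_e\in\mathbb R^n$ and $y_e\in[0,1]$, with $\sum_ey_e=k'\ge180n$ and $\sum_ey_ev_ev_e^T$ nonsingular. Then one can find in polynomial time a set $F$ with $|F|\le k'$ and $\sum_{e\in F}v_ev_e^T\succeq\frac12\sum_ey_ev_ev_e^T$.

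Put $k'=\max\{k,180N\}$. If $|\Ef|\le k'$, take all of $\G$. Otherwise, minimize $J$ within a factor $2$ over susceptances $y_eb_e$ with $y_e\in[0,1]$ and $\sum_ey_e=k'$, keeping all $y_e$ positive. This is a convex program. Apply the rounding theorem to the resulting grounded Laplacian. In both cases we have a grid with at most $k'$ edges and cost at most $4\,\OPT_t$. Lemma~\ref{lem:del} removes any excess loops and gives ratio $O(1+N/(t+1))$.
\end{proof}

\section{Hardness of Meshed Network Construction}
\label{sec:hard}
Both reductions use a two-path problem in which one path is confined to a prescribed set of edges. Problems of this kind underlie the flow lower bounds of \cite{guruswami,sv}. We give a direct construction.

Let $\psi$ be a 3-CNF formula with $\mu$ clauses and $\nu$ variables. The graph $\Gamma$ has clause nodes $f_0,\dots,f_\mu$, variable nodes $v_0,\dots,v_\nu$, and one node for each occurrence of a literal. An occurrence in clause $i$ is joined to $f_{i-1}$ and $f_i$ by \emph{red} edges. For each of the two literals of variable $i$, a \emph{blue} path leads from $v_{i-1}$ to $v_i$ through one new node and all occurrences of that literal. The terminals are $a=f_0$, $a'=f_\mu$, $c=v_0$ and $c'=v_\nu$. Let $\sigma$ be the total number of nodes and edges of $\Gamma$. We may assume that $\sigma$ exceeds any given constant.

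\begin{lem}\label{lem:gadget}
If $\psi$ is satisfiable, $\Gamma$ has a red $a$--$a'$ path and a blue $c$--$c'$ path that share no node. Otherwise every red $a$--$a'$ path meets every $c$--$c'$ path of $\Gamma$, whatever its colors.
\end{lem}
\begin{proof}
Given a satisfying assignment, send the red path through a true occurrence in each clause and the blue path through the false literal of each variable. Conversely, a red $a$--$a'$ path contains all clause nodes and an occurrence from each clause. Every red edge has a clause node as an end, so a $c$--$c'$ path that avoids the red path is blue. It therefore traverses the whole path of one literal of each variable. Setting these literals to false makes every occurrence on the red path true.
\end{proof}

An \emph{array} with $q$ rows and $h$ columns consists of two nodes $s,z$ and copies $\Gamma_{ij}$ of $\Gamma$, for $1\le i\le q$ and $1\le j\le h$. Row $i$ is joined up by the $h+1$ \emph{links} $sc_{i1}$, $c'_{ij}c_{i,j+1}$ for $j<h$, and $c'_{ih}z$. If $\psi$ is satisfiable, the links and the blue paths of Lemma~\ref{lem:gadget} form $q$ internally disjoint $s$--$z$ paths, which we call \emph{lanes}. They use $q-1$ loops and avoid the red paths of the lemma.

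\subsection{General weights}
We force a red path down each column. If $\psi$ is unsatisfiable, this path meets every $s$--$z$ path, and parallel routes must be paid for again after each column.

\begin{thm}\label{thm:hard}
Fix $\eps>0$. For the Topology Design Problem with arbitrary nonnegative weights, each of the following ratios is NP-hard to attain:
\begin{enumerate}
\item $t+1-\eps$, for any fixed $t\ge1$;
\item $(1-\eps)(t+1)$, when $t=\lfloor N^\tau\rfloor$ for a fixed rational $0<\tau<1/2$;
\item $N^{1-\tau-\eps}$, when $t=\lfloor N^\tau\rfloor$ for a fixed rational $1/2\le\tau<1$.
\end{enumerate}
In particular, ratio $N^{1/2-\eps}$ is NP-hard.
\end{thm}
\begin{proof}
Take the array with $q=t+1$ rows and $h$ columns, and add red edges $a'_{ij}a_{i+1,j}$ for $i<q$. The graph has at most $n=qh\sigma$ nodes and at most $n$ edges. Links have length $1$, blue edges $n^{-2}$ and red edges $n^{-6}$. The pair $\{s,z\}$ has weight $1$, each pair $\{a_{1j},a'_{qj}\}$ has weight $n^4$, and all other weights are zero.

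\emph{Satisfiable case.} Take the $q$ lanes and, in each column, the red $a_{1j}$--$a'_{qj}$ path that avoids them. Extend this subgraph to a grid without adding loops. Each lane has length at most $h+1+1/n$, and the red paths have total length at most $n^{-5}$. So
\begin{equation}\label{eq:yes}
\OPT_t\le\frac{h+1+1/n}{q}+\frac1n\le\frac{h+2}{t+1}.
\end{equation}

\emph{Unsatisfiable case.} We show that every grid $H$ with at most $t$ loops has
\begin{equation}\label{eq:no}
J(H)\ge\frac{(h+1)^2}{h+1+t}.
\end{equation}
Suppose first that, for some $j$, $H$ has no red $a_{1j}$--$a'_{qj}$ path. Apply \eqref{eq:dir} to the indicator of the red component of $a_{1j}$ in $H$. Its energy is at most $n^3$, so $J(H)\ge n\ge h+1$, and \eqref{eq:no} holds.

Otherwise $H$ has such a path $\Pi_j$ for every $j$, and $\Pi_j$ crosses each copy in its column from $a$ to $a'$. Contract all edges of $H$ other than links. Let $K_j$ be the contracted node containing $\Pi_j$, and put $K_0=s$ and $K_{h+1}=z$. Any other contracted node comes from a connected subgraph of a single $\Gamma_{ij}-\Pi_j$. By Lemma~\ref{lem:gadget}, it contains at most one of $c_{ij},c'_{ij}$, so it has degree one.

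Deleting these nodes leaves a chain with $n_j\ge1$ parallel links between $K_j$ and $K_{j+1}$, for $0\le j\le h$. Contraction and deletion create no loops, so $\sum_j(n_j-1)\le t$. Now $R^H(s,z)\ge\sum_j1/n_j$, and the Cauchy--Schwarz inequality gives \eqref{eq:no}.

\emph{Choice of parameters.} Since $(h+1)^2\ge h(h+2)$, any ratio below
\[
\varrho=\frac{(t+1)h}{h+t+1}
\]
distinguishes \eqref{eq:yes} from \eqref{eq:no} and so decides $\psi$. For 1), let $h$ be a large constant. For 2) and 3), choose a large constant integer $\kappa$ and put $N=\sigma^\kappa$, $t=\lfloor N^\tau\rfloor$ and
\[
h=\Big\lfloor\frac{N}{(t+1)\sigma}\Big\rfloor=\Theta(N^{1-\tau-1/\kappa}).
\]
Pad the graph to $N$ nodes with leaves of zero weight. If $\tau<1/2$ and $1/\kappa<1-2\tau$, then $h/t\to\infty$ and $\varrho/(t+1)\to1$. If $\tau\ge1/2$ and $1/\kappa<\min\{\eps,1-\tau\}$, then $\varrho\ge\frac12\min\{h,t+1\}>N^{1-\tau-\eps}$ for large $\sigma$.
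\end{proof}

\subsection{Consensus}
With equal weights we cannot single out the two ends of a column. Instead we attach many leaves to $s$, to $z$ and to each $a_{ij}$, and we give $a_{ij}$ a cheap route to $z$ only through a red path of its own copy.

\begin{thm}\label{thm:cons}
Fix $\eps>0$. For consensus, and hence for ranked consensus, it is NP-hard to approximate the Topology Design Problem within $N^{1/9-\eps}$ when the budget is part of the input. If all susceptances equal $1$, ratio $N^{1/12-\eps}$ is still NP-hard.
\end{thm}
\begin{proof}
Let $h=\sigma^\kappa$ for a constant integer $\kappa\ge1$, and put
\[
\lambda=h^3,\qquad q=h^4,\qquad t=q-1.
\]
Take the array with $q$ rows and $h$ columns. In column $j$, merge the terminals $a'_{ij}$ into one node $y_j$. Add the red \emph{spine} $y_1y_2\cdots y_hz$. Attach $W$ leaves to $s$, $W$ leaves to $z$, and $W/h^6$ leaves to each $a_{ij}$, all by red edges. Red edges have length $1$. Blue edges and links have length $\lambda$.

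For the first claim take $W=h^9$. For the second take $W=h^{12}$, and subdivide each edge of length $\lambda$ into unit edges. In both versions there are $2W+W/h$ leaves and $O(\sigma W/h^4)$ other nodes, so $N=\Theta(W)$.

\emph{Satisfiable case.} Take the lanes, the red path of Lemma~\ref{lem:gadget} in every copy, the spine and the leaves. This graph is connected and has $t$ loops. Attach the remaining nodes inside their own copies without adding loops, and call the result $H$.

Each lane has length $O(\sigma h\lambda)=O(\sigma q)$, so $R^H(s,z)=O(\sigma)$. Each $a_{ij}$ is within distance $\sigma+h\le2h$ of $z$. Every node is within distance $O(\sigma h^4)$ of $z$. Summing over the leaves at $s$ and $z$, the other leaves, and the remaining nodes,
\[
\sum_vR^H(v,z)=O\Big(\sigma W+\frac Wh\,h+\frac{\sigma W}{h^4}\,\sigma h^4\Big)=O(\sigma^2W).
\]
The triangle inequality through $z$ gives $\OPT_t=O(\sigma^2W^2)$.

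\emph{Unsatisfiable case.} We show that every grid $H$ with at most $t$ loops has $J(H)\ge hW^2/6$, counting only pairs of attached leaves. A subdivided edge that is not wholly in $H$ contributes only hanging paths. We may therefore work in the graph without subdivisions. Call a copy \emph{blocked} if $H$ contains one of its red $a$--$a'$ paths, and \emph{open} otherwise.

\emph{Case 1: at least $q$ copies are open.} Choose $q$ of them. For each, the ball $B^H(a_{ij},\lambda)$ lies in the red component of $a_{ij}$ in $H$. That component misses $y_j$, so it contains only nodes of this copy and leaves of $a_{ij}$. The $q$ balls are thus disjoint and miss $z$. By Lemma~\ref{lem:ball} and the Cauchy--Schwarz inequality, the chosen copies satisfy
\[
\sum R^H(a_{ij},z)\ge\frac{\lambda q^2}{2t+4q}\ge\frac{h^7}{6}.
\]
The pairs with one leaf at such an $a_{ij}$ and one at $z$ contribute at least $(W/h^6)\,W\,h^7/6=hW^2/6$.

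\emph{Case 2: fewer than $q$ copies are open.} We bound $R^H(s,z)$, for which the attached leaves may be deleted. Put $K_0=\{s\}$ and $K_{h+1}=\{z\}$. For $1\le j\le h$, let $K_j$ consist of $y_j$ and the nodes of one red $a$--$a'$ path of $H$ in each blocked copy of column $j$. These sets are disjoint, and each is connected in $H$.

Every component $Y$ of $H-\bigcup_jK_j$ lies in a single row. Let $j_-(Y)$ and $j_+(Y)$ be the least and greatest $j$ for which $Y$ is adjacent to $K_j$ in $H$. At most $t+h+1$ components have $j_-<j_+$. Indeed, contracting each $K_j$ and keeping one path through each such component gives a multigraph on $h+2$ nodes with at most $t$ independent cycles.

If $Y$ lies in row $i$ and $j_-(Y)<j<j_+(Y)$, then $Y$ contains a $c$--$c'$ path of $\Gamma_{ij}$ that avoids $K_j$. By Lemma~\ref{lem:gadget}, this copy is open. Only one component contains $c_{ij}$, so each open copy arises at most once in this way. Therefore
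\begin{equation}\label{eq:span}
\sum_Y\big(j_+(Y)-j_-(Y)\big)\le(t+h+1)+q\le3q .
\end{equation}

Set $\phi=j$ on $K_j$. For a node of $Y$ in column $j$, let $\phi$ be the point of $[j_-(Y),j_+(Y)]$ nearest to $j$. Then $\phi$ has equal values at the ends of every edge of $H$ inside a copy. It changes by $1$ along each spine edge. Among the links of $H$ with an end in $Y$, it changes along at most $j_+(Y)-j_-(Y)$, and by $1$ along each. By \eqref{eq:span}, its energy is at most $h+3q/\lambda=4h$. So \eqref{eq:dir} gives $R^H(s,z)\ge(h+1)^2/(4h)\ge h/4$. The pairs with one leaf at $s$ and one at $z$ contribute at least $hW^2/4$.

The optima in the satisfiable and unsatisfiable cases differ by a factor $\Omega(h/\sigma^2)=\Omega(h^{1-2/\kappa})$. Since $N=\Theta(h^9)$ or $N=\Theta(h^{12})$, a large enough $\kappa$ proves both claims.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}
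For general weights, the approximability of $\mathcal H_2$ topology design is governed by the number of loops. Unless P${}={}$NP, the best polynomial-time ratio for $t=\lfloor N^\tau\rfloor$ is asymptotically $t+1$ when $0<\tau<1/2$, and has exponent $1-\tau$ when $1/2\le\tau<1$. Under the same assumption no polynomial-time method, including the greedy augmentation of \cite{deka}, has a constant gap for consensus on meshed grids. In graph terms, the $k$-edge spanning subgraph of least Kirchhoff index is hard to approximate within a polynomial factor, even in unweighted graphs.

These are asymptotic worst-case results, and two gaps remain. First, the condition on $t$ in Theorem~\ref{thm:alg} involves a large power of $\log N$, which puts it beyond grids of practical size. For fixed $t$ our upper and lower bounds still differ by a factor $O(\log N)$. Second, we have not determined the exponent for consensus, which lies between $1/9$ and $1/2$.

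\end{document}
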